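\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\begin{center}
{\LARGE\sc The power of affine invariant tests for multinormality
when the dimension is close to the sample size\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \noindent{\bf Abstract.}
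We find the largest asymptotic power that an affine invariant test for multinormality can have when the sample size $n$ is close to the dimension $d$. The alternatives are affine images of vectors with independent components that have bounded densities and finite moments. They need not be close to normal. If $n-d=o(\sqrt d)$, the law of the whole maximal invariant approaches its null law in total variation, so every invariant test is powerless. If $n-d$ is of order $\sqrt d$, Mardia's kurtosis gives an asymptotically most powerful invariant test. For skewed components with zero excess kurtosis, the threshold moves to $d^{2/3}$. The optimal statistic is then the limit of the moment generating function statistic of Henze and Jim\'enez-Gamero, evaluated at a dual sample. We also give a non-invariant test whose power tends to one in situations where all invariant tests fail.

\medskip
\noindent AMS classification numbers: 62H15, 62G20, 60B20.}

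\section{Introduction}

Testing for multivariate normality has a large and growing literature; see the surveys Henze (2002) and Ebner and Henze (2020) and, for recent work, Ebner et al.\ (2026) and Shimizu and Iwashita (2026). Its guiding principle is that a test should be affine invariant. Henze and Jim\'enez-Gamero (2019), for example, built such a test from the empirical moment generating function. Their statistic is defined as soon as the sample size $n$ and the dimension $d$ satisfy $n\ge d+1$. For fixed $d$, the test is consistent against alternatives with a finite moment generating function. As its tuning parameter tends to infinity, the rescaled statistic tends to a combination $2b_1+3\widetilde b_1$ of two measures of skewness, which Henze (1997) had met as a limit of the BHEP statistics.

Two basic questions remain. How many observations beyond $d+1$ does this test, or any invariant competitor, need in order to have power? And which invariant test is best? We answer both for large $d$ and alternatives with independent components.

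Let $X_1,\dots,X_n$ be i.i.d.\ absolutely continuous random vectors in $\RR^d$, and let $H_0$ be the hypothesis that their law is a non-degenerate normal distribution. The alternatives are
\begin{equation}\label{model}
X_i=\mu+A(\xi_{i1},\dots,\xi_{id})^\top,\qquad i=1,\dots,n,
\end{equation}
where $A$ is nonsingular, the $\xi_{ia}$ are independent, and $\xi_{ia}$ has a density $f_a$ with mean $0$ and variance $1$. All of these may depend on $n$. We only require that, for a fixed sequence $\Lambda=(\Lambda_r)$ of constants,
\begin{equation}\label{class}
\sup f_a\le\Lambda_0,\qquad \BE|\xi_{ia}|^r\le\Lambda_r,\quad r=1,2,\dots
\end{equation}
Uniform, exponential, Laplace and lognormal components and finite normal mixtures are admitted. Let $\kappa_{3,a}$ and $\kappa_{4,a}$ be the third and fourth cumulants of $f_a$, and put
\[
\kappa=\max_a|\kappa_{4,a}|,\qquad k=n-d-1\ge1 .
\]

Let $V_n\subset\RR^n$ be the $k$-dimensional subspace orthogonal to $\one=(1,\dots,1)^\top$ and to the columns of the $n\times d$ data matrix. Two samples have the same $V_n$ if and only if they are affine images of each other. So every invariant test is a function of $V_n$. Under $H_0$, the law of $V_n$ is the uniform distribution $U_n$ on the $k$-dimensional subspaces of $\one^\perp$ (cf.\ Obenchain, 1971). Its law under \eqref{model}, which does not depend on $\mu$ and $A$, is denoted by $Q_n$.

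We show that $Q_n$ and $U_n$ merge in total variation if $k=o(\sqrt n)$, and even if $k=o(n^{2/3})$ when $\kappa=0$. At both thresholds we find the asymptotic likelihood ratio, and with it the best invariant test and its power.

Earlier optimality results for invariant tests of normality keep the dimension fixed. Szkutnik (1988) derived most powerful invariant tests against particular bivariate alternatives. Takemura et al.\ (2006) showed that skewness and kurtosis are locally best as the alternative approaches the normal law. Tests designed for high dimension, such as that of Chen and Xia (2023), give up affine invariance and restrict the covariance matrix. In random matrix theory, $V_n$ is the null space of a matrix with independent entries, augmented by a constant row. The closest result we know is due to Nguyen and Vu (2018). They showed that the normal vector of a random hyperplane resembles a uniform unit vector in its extreme coordinates and low-dimensional marginals. We compare the entire distributions and let the dimension of the null space grow up to the point where the comparison breaks down.

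The proof replaces the columns of the data matrix by Gaussian columns one at a time, in the manner of Lindeberg. The columns already replaced act as a spherical Radon transform, whose smoothing effect was exploited in another context by Klartag and Regev (2011). The error of each step is controlled by a weighted $L^2$-distance between moment generating functions at complex arguments, that is, by the transform of Bargmann (1961).

Section \ref{s:main} states the main results. Sections \ref{s:chain} and \ref{s:step} develop the replacement scheme and prove the total variation bound. Section \ref{s:lan} treats the null distribution of the optimal statistics and the likelihood ratio. Section \ref{s:cons} shows that the loss of power is caused by invariance itself, and Section \ref{s:concl} concludes.

\section{The power envelope of invariant tests}\label{s:main}

We write $\|\cdot\|_\TV$ for the total variation norm, so that two probability measures are at distance at most $2$.

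\begin{thm}\label{t:tv}
There is a constant $C$, depending only on $\Lambda$, such that for all $d\ge1$ and $n\ge d+2$,
\[
\|Q_n-U_n\|_\TV\le C\,\frac{\kappa k+k^{3/4}}{\sqrt n}.
\]
\end{thm}

To describe the critical regimes, let $Y_i=S_n^{-1/2}(X_i-\overline X_n)$ be the scaled residuals, where $S_n$ is the sample covariance matrix with divisor $n$. Mardia's (1970) kurtosis is $b_2=n^{-1}\sum_i|Y_i|^4$. Take an $n\times k$ matrix whose columns are an orthonormal basis of $V_n$, and let $Y_1^*,\dots,Y_n^*\in\RR^k$ be its rows multiplied by $\sqrt n$. This {\em dual sample} is the Gale transform of the data (cf.\ Frick et al., 2024). It is standardized, and
\begin{equation}\label{dual}
Y_i^{*\top}Y_j^*=n\delta_{ij}-1-Y_i^\top Y_j .
\end{equation}
Its skewness measures in the sense of Mardia (1970) and of M\'ori et al.\ (1993) are
\[
b_1^*=\frac1{n^2}\sum_{i,j}(Y_i^{*\top}Y_j^*)^3,\qquad
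\widetilde b_1^*=\frac1{n^2}\sum_{i,j}Y_i^{*\top}Y_j^*\,|Y_i^*|^2|Y_j^*|^2 .
\]
Define $Z=(Z_1,Z_2)^\top$ and $\theta=(\theta_1,\theta_2)^\top$ by
\begin{align*}
Z_1&=\frac{n}{\sqrt{120k^3}}\left(2b_1^*+3\widetilde b_1^*-\frac{2(n-2)k(k+2)(k+4)}{(n+1)(n+3)}\right),\\
Z_2&=\sqrt{\frac{n}{8k^2}}\left(b_2-d(d+2)\frac{n-1}{n+1}\right),\\
\theta_1&=-\sqrt{\frac5{24}}\,\frac{k^{3/2}}{n^2}\sum_{a=1}^d\kappa_{3,a}^2,\qquad
\theta_2=\frac{k}{\sqrt{8n^3}}\sum_{a=1}^d\kappa_{4,a}.
\end{align*}

\begin{thm}\label{t:lan}
Suppose that $k\to\infty$, $k=O(n^{2/3})$ and $\kappa k=O(\sqrt n)$. Then, under $H_0$, we have $Z\vertk \mathrm N_2(0,\mathrm I_2)$ and
\[
\log\frac{\mathrm dQ_n}{\mathrm dU_n}=\theta^\top Z-\frac{|\theta|^2}2+o_\PP(1).
\]
\end{thm}

Let $\pi^*$ be the largest power of an affine invariant test of level $\alpha\in(0,1)$ against \eqref{model}. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

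\begin{cor}\label{c:power}
Let all components have the same fixed density, with cumulants $\kappa_3$ and $\kappa_4$, and let $d\to\infty$.
\begin{enumerate}
\item[a)] If $\kappa_4\ne0$ and $(n-d)/d^{1/2}\to c\in[0,\infty]$, then
\[
\pi^*\to\Phi\big(c\,|\kappa_4|/\sqrt8-z_\alpha\big).
\]
For $0<c<\infty$, this limit is attained by rejecting if $\operatorname{sign}(\kappa_4)Z_2>z_\alpha$.
\item[b)] If $\kappa_4=0\ne\kappa_3$ and $(n-d)/d^{2/3}\to c\in[0,\infty]$, then
\[
\pi^*\to\Phi\big(\sqrt{5/24}\;c^{3/2}\kappa_3^2-z_\alpha\big).
\]
For $0<c<\infty$, this limit is attained by rejecting if $Z_1<-z_\alpha$.
\end{enumerate}
\end{cor}

\begin{proof}
For $c=0$ use Theorem \ref{t:tv}. For $0<c<\infty$ combine Theorem \ref{t:lan} with the Neyman--Pearson lemma and Le Cam's third lemma. Since an invariant test may discard observations, $\pi^*$ is nondecreasing in $n$ for fixed $d$. This gives the case $c=\infty$.
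\end{proof}

\begin{rem}
By Theorem 2.1 of Henze and Jim\'enez-Gamero (2019), $2b_1^*+3\widetilde b_1^*$ is the limit of their rescaled statistic, computed from the dual sample. Thus the weights $2$ and $3$ are exactly those of the optimal test in b). That test rejects for {\em small} values of the dual skewness. By \eqref{dual}, it can be computed directly from the scaled residuals.
\end{rem}

\section{Adding the variables one at a time}\label{s:chain}

In Sections \ref{s:chain}--\ref{s:lan}, $n$ is large and
\[
\eps=k^{3/4}/\sqrt n
\]
is bounded. This is no restriction, because Theorem \ref{t:tv} is trivial for $\eps>1$ and for bounded $n$. Constants $C,c>0$ may depend on $\Lambda$, on the bound for $\eps$ and on quantities declared to be fixed. A quantity is {\em negligible} if it is $O(n^{-D})$ for every $D$. A random variable is $\cO(a)$ if, for every $p<\infty$, its $L^p$-norm is at most $C_pa$. We write $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

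Condition each $\xi_{ia}$ on $|\xi_{ia}|\le n^{1/300}$ and standardize it again. The second step does not alter $V_n$. So $Q_n$ and the cumulants change by negligible amounts, and \eqref{class} persists with larger constants. We may therefore assume
\[
|\xi_{ia}|\le K:=2n^{1/300}.
\]

We use the following known results. In the first two, $\xi\in\RR^n$ is a column of $(\xi_{ia})$.
\begin{enumerate}
\item[(F1)] For every matrix $N$, $\xi^\top N\xi-\tr N=\cO(\|N\|_F)$ (Whittle, 1960).
\item[(F2)] If $\Pi$ is an orthogonal projection of rank $m$, then $\Pi\xi$ has a density bounded by $C^m$ on the range of $\Pi$ (Rudelson and Vershynin, 2015). Hence $\PP(|\Pi\xi|^2\le tm)\le(Ct)^{m/2}$ for $t>0$.
\item[(F3)] Let a probability measure satisfy the logarithmic Sobolev inequality $\operatorname{Ent}f^2\le2\sigma^2\BE|\nabla f|^2$. If $|\nabla f|\le g$ and $g$ has Lipschitz constant at most $1/(2\sigma^2)$, then
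\[
\BE e^{f-\BE f}\le\BE e^{\sigma^2g^2}\le\exp(2\sigma^2\BE g^2)
\]
(Bobkov and G\"otze, 1999; Aida et al., 1994). For the standard complex Gaussian measure $\sigma^2=1/2$. For Haar measure on $SO(J)$, $\sigma^2\le C/J$ (Meckes, 2019).
\item[(F4)] A {\em flattening} of a tensor is a matrix obtained by splitting its indices into two nonempty groups. Consider a fixed number of elements of Wiener chaoses of fixed orders, with a convergent covariance matrix. If the operator norms of all flattenings of their kernels tend to $0$, then so do all nontrivial contractions, and the elements are asymptotically jointly normal (Nualart and Peccati, 2005; Peccati and Tudor, 2005).
\end{enumerate}

For $k\le m\le n-1$, let $W_m$ be the $m$-dimensional subspace orthogonal to $\one$ and to the first $n-1-m$ columns of $(\xi_{ia})$. Let $\nu_m$ be the law of a uniformly chosen $k$-dimensional subspace of $W_m$. Then
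\[
\nu_{n-1}=U_n,\qquad\nu_k=Q_n .
\]
Put $\eta=n^{-1/5}$. We call a subspace $W$ {\em spread} if $\sum_{i\in S}z_i^2\le\eta|z|^2$ for all $z\in W$ and all index sets $S$ with $|S|\le n^{3/4}$.

\begin{lem}\label{l:geo}
a) Uniformly in $m,i,j$, the projection $\Pi$ onto $W_m$ satisfies
\[
\Pi_{ij}=\frac mn\,\delta_{ij}+\cO\Big(\frac{\sqrt m}n\Big).
\]
b) Outside an event of negligible probability, all $W_m$ with $m\le n^{0.7}$ are spread.
\end{lem}

\begin{proof}
Condition on $W_m$. Let $\xi$ be the next column, $y=\Pi\xi$ and $u=y/|y|$. For symmetric $N$ put $N_0=\Pi N\Pi-m^{-1}\tr(\Pi N)\Pi$. Then $\tr N_0=0$, $\|N_0\|_F\le\|N\|_F$ and $u^\top N_0u=\xi^\top N_0\xi/|y|^2$. Moreover, $\BE u^\top N_0u=\BE[u^\top N_0u\,(1-|y|^2/m)]$. So (F1) and (F2) give
\begin{equation}\label{quad}
u^\top Nu-\frac{\tr(\Pi N)}m=\cO\Big(\frac{\|N\|_F}m\Big),\qquad
\Big|\BE u^\top Nu-\frac{\tr(\Pi N)}m\Big|\le\frac{C\|N\|_F}{m^{3/2}} .
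\end{equation}
(For bounded $m$, use $|u^\top N_0u|\le\|N_0\|_F$ in place of (F2).)

Fix a unit vector $v\perp\one$, and let $a_m=|\Pi v|^2$. Then $a_{m-1}=a_m(1-\beta_m)$ with $\beta_m=(u^\top\Pi v)^2/a_m$. By \eqref{quad}, conditionally on $W_m$, we have $\beta_m=\cO(1/m)$ and $|\BE\beta_m-1/m|\le Cm^{-3/2}$. Since $(1-\beta)^\lambda\le1-\lambda\beta+\lambda^2\beta^2/2$, iteration yields
\begin{equation}\label{mom}
\BE a_m^\lambda\le(Cm/n)^\lambda\exp(C\lambda^2/m),\qquad\lambda\ge1.
\end{equation}
In particular $a_m/m=\cO(1/n)$. The increment
\[
\frac{a_{m-1}}{m-1}-\frac{a_m}m=\frac{a_m}m\cdot\frac{1-m\beta_m}{m-1}
\]
is $\cO(n^{-1}m^{-1})$, and its conditional mean is $\cO(n^{-1}m^{-3/2})$. Burkholder's inequality gives $a_m/m=1/(n-1)+\cO(n^{-1}m^{-1/2})$, and a) follows by polarization.

For b), use \eqref{mom} with $m=\lambda=\lceil n^{0.78}\rceil$. It shows that $\PP(|\Pi v|^2>\eta/4)\le e^{-m}$ for every unit vector $v$. Take $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $\lfloor n^{3/4}\rfloor$. They need at most $(5n)^{n^{3/4}}$ points in total. By the union bound, $W_m$ fails to be spread with negligible probability. Subspaces of a spread space are spread.
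\end{proof}

Write $\Pi\circ\Pi=(\Pi_{ij}^2)$ and $\mathbf d=(\Pi_{ii})_{i\le n}$. Part a) and $\Pi\one=0$ imply
\begin{equation}\label{cons}
\begin{gathered}
\tau:=\sum_{i,j}|\Pi_{ij}|^3=\cO\Big(\frac{m^3}{n^2}+\frac{m^{3/2}}n\Big),\\
|\Pi\mathbf d|\le\Big|\mathbf d-\frac mn\one\Big|=\cO(1),\qquad
\Big\|\Pi\circ\Pi-\frac{m^2}{n^2}\mathrm I_n\Big\|_F=\cO(1).
\end{gathered}
\end{equation}

\section{The effect of a single variable}\label{s:step}

Fix $m>k$ and put $h=m-k$. The aim of this section is the bound
\begin{equation}\label{step}
\|\nu_{m-1}-\nu_m\|_\TV\le Ce_h,\qquad
e_h=\frac{\kappa k}{n^{3/2}}+\frac{\eps^2}n+\frac\eps{h^{3/2}}+\frac{\sqrt k}{n\sqrt h}+\frac{\eps}{n^{1/6}h}.
\end{equation}

\subsection{An expansion based on the moment generating function}

Condition on $W=W_m$, and keep the notation $\Pi,\xi,y,u$. Let $\gamma$ be the standard normal law on $W$. Let $F$ be the density of $y$ with respect to $\gamma$, and $g$ the density of $u$ with respect to the uniform law on the unit sphere of $W$. Both are bounded, by (F2) and the truncation.

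For a $k$-dimensional subspace $V\subset W$, let $\cS g(V)$ be the mean of $g$ over the unit sphere of $W\cap V^\perp$. Let $\cR$ be the operator that first averages a function on $W$ over the radius, under $\gamma$, and then applies $\cS$. It is a contraction in $L^1$ and $L^2$, and it annihilates odd functions. Norms of functions of $V$ refer to the uniform law on the $k$-dimensional subspaces of $W$, and $\|\cdot\|$ denotes $L^2$-norms.

If $V$ is chosen uniformly in $W_{m-1}=W\cap u^\perp$, then $(u,V)$ has density $g(u)$ with respect to the rotation invariant law of such pairs. So $V$ has the density $R=\cS g=\cR F$. Hence, for bounded $f$ and $V$ uniform in $W_m$,
\begin{equation}\label{diff}
\int f\,\mathrm d(\nu_{m-1}-\nu_m)=\BE\big[f(V)(R(V)-1)\big].
\end{equation}

Let $M$ be the moment generating function of an entry of $\xi$, and $\kappa_r$ its cumulants. For $z$ in the complexification of $W$, put
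\[
B(z)=\BE e^{z^\top y-z^\top z/2}=\prod_{i=1}^nM(z_i)e^{-z_i^2/2}=\sum_{q\ge0}B_q(z),
\]
with $B_q$ homogeneous of degree $q$. Near the origin,
\begin{equation}\label{cum}
B=\exp\Big(\sum_{r\ge3}\frac{\kappa_r}{r!}T_r\Big),\qquad T_r(z)=\sum_{i=1}^nz_i^r .
\end{equation}
The component $F_q$ of $F$ in the $q$th Wiener chaos arises from $B_q$ by replacing monomials in orthonormal coordinates of $W$ with products of Hermite polynomials. This map is an isometry for the norm $\|P\|^2=\BE|P(\zeta)|^2$, where $\zeta$ is standard complex Gaussian on the complexification of $W$ (Bargmann, 1961).

We recall some facts on harmonic polynomials. Let $\Delta$ be the Laplacian of $W$, and $(a)_p=a(a+1)\cdots(a+p-1)$. A homogeneous polynomial $P$ of degree $2q$ has an orthogonal decomposition
\begin{equation}\label{fischer}
P=\sum_{\ell+p=q}(z^\top z)^pH_\ell ,
\end{equation}
with $H_\ell$ harmonic and homogeneous of degree $2\ell$. We write $P^\circ=H_q$. With $c_{\ell,p}=4^pp!\,(m/2+2\ell)_p\ge m^p$, one has
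\begin{equation}\label{harm}
(\Delta^pP)^\circ=c_{\ell,p}H_\ell,\qquad\|(z^\top z)^pH_\ell\|^2=c_{\ell,p}\|H_\ell\|^2 .
\end{equation}
The isometry fixes $H_\ell$. It maps $(z^\top z)^pH_\ell$ to a multiple of $L_p^{(m/2+2\ell-1)}(|y|^2/2)H_\ell(y)$, where $L_p^{(\cdot)}$ is a Laguerre polynomial. We say that such a function has {\em type} $(\ell,p)$. Let $R_{\ell,p}$ be the image under $\cR$ of the component of $F$ of this type. Finally, let $G_V$ be a standard normal vector in $V$, and put
\[
A_P(V)=\BE P(G_V).
\]

\begin{lem}\label{l:spec}
a) $\cS^*\cS$ acts on spherical harmonics of degree $2\ell$ as multiplication by $\lambda_\ell(k)$, and $\|\cR f\|^2=\lambda_\ell(k)\,o_{\ell,p}\|f\|^2$ for $f$ of type $(\ell,p)$, where
\[
\lambda_\ell(k)=\frac{(1/2)_\ell\,(k/2)_\ell}{((m-k)/2)_\ell\,((m-1)/2)_\ell},\qquad
o_{\ell,p}=\frac{(m/2)_\ell^2\,(\ell)_p^2}{p!\,(m/2)_{2\ell+p}} .
\]
b) If $f\in L^2(\gamma)$ is orthogonal to all polynomials of degree less than $2q$, then $\|\cR f\|^2\le(8q/h)^q\|f\|^2$.

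\noindent c) If $H$ is harmonic and homogeneous of degree $2\ell$, then
\[
\cR H=(-1)^\ell\frac{(m/2)_\ell}{(h/2)_\ell}A_H,\qquad
\|A_H\|^2=\frac{(1/2)_\ell(k/2)_\ell(h/2)_\ell}{((m-1)/2)_\ell(m/2)_{2\ell}}\|H\|^2 .
\]
\end{lem}

\begin{proof}
a) The Markov operator $\cS^*\cS$ is rotation invariant. It moves a point through an angle $\vartheta$ distributed like the angle between two independent uniform directions in $\RR^h$. By the Funk--Hecke formula, its eigenvalue is
\[
\BE\,{}_2F_1\big(-\ell,\ell+\tfrac m2-1;\tfrac{m-1}2;\sin^2\vartheta\big)
={}_3F_2\big(-\ell,\ell+\tfrac m2-1,\tfrac{h-1}2;\tfrac{m-1}2,\tfrac h2;1\big),
\]
which is $\lambda_\ell(k)$ by Saalsch\"utz's theorem. If $s$ has the Gamma$(m/2)$ law and $L=L_p^{(m/2+2\ell-1)}$, then $\BE s^\ell L(s)=(m/2)_\ell(\ell)_p/p!$ and $\BE s^{2\ell}L(s)^2=(m/2)_{2\ell+p}/p!$. So radial averaging multiplies the squared norm by $o_{\ell,p}$.

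b) Gauss's summation theorem gives, for integers $0\le r<m/2$,
\begin{equation}\label{otail}
\sum_{p\ge r}o_{\ell,p}\le\sum_p\binom pr o_{\ell,p}=\frac{(\ell)_r^2\,\Gamma(m/2-r)}{r!\,\Gamma(m/2)} .
\end{equation}
We may assume $q\le h/8$. By a) and the Cauchy--Schwarz inequality, $\|\cR f\|^2/\|f\|^2$ is at most $\sup_\ell\lambda_\ell(k)\sum_{p\ge q-\ell}o_{\ell,p}$. For $\ell\le q$, the sum is at most $2^q(4q/m)^{q-\ell}$, and $\lambda_\ell(k)\le(2q/h)^\ell$. For $\ell>q$, the sum is $1$ and $\lambda_\ell(k)\le\lambda_q(k)$.

c) Comparing radial moments gives $\cR H(V)=A_H(W\cap V^\perp)\,(m/2)_\ell/(h/2)_\ell$. Now $A_H(V)=\Delta_V^\ell H/(2^\ell\ell!)$, and $\Delta_{W\cap V^\perp}=-\Delta_V$ on harmonic polynomials. This proves the first formula. The second follows from a).
\end{proof}

Note that $R_{0,0}=1$ and $R_{0,p}=0$ for $p\ge1$. In the next lemma, expectations are taken over $W$.

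\begin{lem}\label{l:terms}
For fixed $\ell\ge1$ and $p\ge0$, we have $\BE\|R_{\ell,p}\|\le Ce_h$.

Suppose that the assumptions of Theorem \ref{t:lan} hold and that $m\ge c_0n$ for a fixed $c_0>0$. Then the contribution to $R_{\ell,p}$ of any product in the expansion of \eqref{cum} has expected norm $o(1/n)$, uniformly in $m$. The only exceptions are the contributions of $\kappa_4T_4/24$ to $R_{2,0}$ and of $\kappa_3^2T_3^2/72$ to $R_{3,0}$.
\end{lem}

\begin{proof}
Put $q=\ell+p$ and $x=(km/h)^{1/4}$. Then $x^4=k+k^2/h$ and $1\le x^2\le n$. Lemma \ref{l:spec} a) and \eqref{harm} give
\[
\|R_{\ell,p}\|\le Cx^{2\ell}m^{-q}\|\Delta^pB_{2q}\| .
\]
The polynomial $B_{2q}$ is a linear combination of products of factors $\kappa_rT_r$, and the same bound applies to each product. As a tensor on $W$, $T_r=\sum_iw_i^{\otimes r}$, where $w_i$ is the $i$th column of $\Pi$. Applying $\Delta^p$ to a product yields boundedly many terms, in each of which $p$ pairs of indices are contracted.

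Say that a factor is of kind $(r,s)$ if $s$ pairs are contracted within it, and put $t=r-2s$. Contractions between different factors do not increase the product of the Frobenius norms. Also $\sum r=2q$ and $\sum t\ge2\ell$. So each term contributes at most a constant times the product of the weights
\[
|\kappa_r|\,x^tm^{-r/2}N_{r,s},\qquad N_{r,s}^2=\sum_{i,j}\Pi_{ii}^s\Pi_{jj}^s\Pi_{ij}^t ,
\]
of its factors. If there is a contraction between different factors, we gain a further factor $x^{-2}$.

By Lemma \ref{l:geo} a), a weight is
\[
\cO\big(|\kappa_r|\,n^{-s}x^t(n^{(1-t)/2}+n^{1-t/2}m^{-t/4})\big).
\]
For $t=1$ we use instead that $\Pi\one=0$, which gives $N_{r,s}^2\le\sum_i(\Pi_{ii}^s-(m/n)^s)^2=\cO((m/n)^{2s-1})$. Put
\[
\omega_3=x^3(n^{-1}+n^{-1/2}m^{-3/4}),\qquad\omega_4=x^4(n^{-3/2}+n^{-1}m^{-1}).
\]
As $r\ge3$, the weights have at most the following orders:
\[
\begin{array}{ll@{\qquad\quad}ll}
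t=0:&1/n,& t\ge3\text{ odd}:&\omega_3,\\
t=1:&xn^{-1/2}m^{-1}\le\omega_3,&\text{kind }(4,0):&\kappa\,\omega_4,\\
t=2:&\sqrt{k/h}\,/n,&\text{other even }t\ge4:&\omega_4x^2/n\le2\omega_3^2 .
\end{array}
\]
Since $\eps$ is bounded,
\[
\omega_3^2\le C\eps^2(n^{-1}+h^{-3/2}),\qquad\omega_4\le kn^{-3/2}+C\eps n^{-1/6}/h .
\]
In particular, all weights are $\cO(1)$. As $\ell\ge1$, every term has two factors with odd $t$ or a factor with even $t>0$. H\"older's inequality now gives the first claim.

In the situation of the second claim, all the listed orders tend to $0$, both $\omega_3^2$ and $\kappa\omega_4$ are $O(1/n)$, and $x\to\infty$. Factors with odd $t$ have order $o(\omega_3)$ unless they are of kind $(3,0)$. Factors with even $t>0$ have order $o(1/n)$ unless they are of kind $(4,0)$. So a term is $o(1/n)$ unless it is a single factor of kind $(4,0)$ or an uncontracted pair of factors of kind $(3,0)$.
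\end{proof}

\subsection{The remainder}

The expansion is truncated in different ways for large and for small $m$.

\begin{lem}\label{l:large}
There are absolute constants $\ell_0,p_0$ such that, for $m>n^{0.7}$ and every $W$,
\[
\Big\|R-1-\sum_{1\le\ell\le\ell_0}\ \sum_{p<p_0}R_{\ell,p}\Big\|\le Cn^{-3}.
\]
\end{lem}

\begin{proof}
Let $g_\ell$ be the component of $g$ of degree $2\ell$, so that $\cS g_\ell=\sum_pR_{\ell,p}$. Put $k'=\lfloor mn^{-1/100}\rfloor$. With $k'$ in place of $k$, the angle $\vartheta$ in the proof of Lemma \ref{l:spec} has a density proportional to $\sin^{m-k'-2}\vartheta$. So $\cS^*\cS$ has the kernel $c'\sin^{-k'}\vartheta$ with respect to the uniform law, where $c'\le1$. Therefore
\[
\sum_\ell\lambda_\ell(k')\|g_\ell\|^2\le\BE\sin^{-k'}\angle(u,u'),
\]
where $u'$ is an independent copy of $u$.

The right-hand side is bounded. To see this, condition on $u'$, and let $\Pi'$ project onto $W\cap u'^\perp$. Then
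\[
\sin^{-2}\angle(u,u')=1+\frac{(u'^\top\xi)^2}{|\Pi'\xi|^2}\le\frac{nK^2}{|\Pi'\xi|^2}.
\]
For small $c$, the event $|\Pi'\xi|^2<cm$ contributes at most $Cn^{k'}2^{-m}=o(1)$, by (F2). Its complement contributes at most $\BE\exp\{k'(u'^\top\xi)^2/(2cm)\}$. This is bounded by Hoeffding's inequality, because $k'K^2/m\to0$.

For $\ell>\ell_0$ we have $\lambda_\ell(k)/\lambda_\ell(k')\le(k/2)_{\ell_0}/(k'/2)_{\ell_0}\le Cn^{-\ell_0/50}$. With $\ell_0=300$ we obtain $\|\sum_{\ell>\ell_0}\cS g_\ell\|\le Cn^{-3}$.

Now let $\ell\le\ell_0$, and let $H$ be a spherical harmonic of degree $2\ell$ with norm $1$ on the sphere. Then $|H|\le m^\ell$ there. Subtract from the function $H(y/|y|)$ its projection in $L^2(\gamma)$ onto the types $(\ell,p)$ with $p<p_0$. The result is $H(y/|y|)\,\phi(|y|^2)$, where $\phi$ is a polynomial of bounded degree. By \eqref{otail},
\[
\int\phi(|y|^2)^2\,\mathrm d\gamma=\sum_{p\ge p_0}o_{\ell,p}\le Cm^{-p_0}.
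\]
Regard $\phi$ as a polynomial in $(|y|^2-m)/\sqrt m$. Under $\gamma$, the moments of this variable converge to those of $\mathrm N(0,2)$, so the coefficients of $\phi$ are $O(m^{-p_0/2})$. By (F1), $\BE|\phi(|y|^2)|\le Cm^{-p_0/2}$ under the true law of $y$ as well. Taking the supremum over $H$ shows that $\|\sum_{p\ge p_0}R_{\ell,p}\|\le Cm^{\ell-p_0/2}$. It remains to take $p_0=2\ell_0+10$.
\end{proof}

Put $r_n=n^{0.37}$, $q^*=\lfloor r_n^2/50\rfloor$, $F^*=\sum_{q\le q^*}F_q$ and $B^*=\sum_{q\le q^*}B_q$.

\begin{lem}\label{l:small}
Let $m\le n^{0.7}$ and let $W$ be spread. For $0<\rho\le1$, both
\[
\BE\big[|B(\sqrt\rho\,\zeta)|^4;\ |\zeta|\le r_n\big]\qquad\text{and}\qquad\sum_{q\le q^*}\rho^q\|F_q\|^2
\]
are at most $(1+\text{\rm negligible})\exp(C\rho^3\tau)$. Moreover, $\sup_{|z|\le r_n/e}|B(z)-B^*(z)|$ and $\int|F-F^*|\,\mathrm d\gamma$ are negligible.
\end{lem}

\begin{proof}
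{\em A pointwise bound.} Let $\delta=1/(4K)$. For complex $w$ with $|w|\le\delta$ we have $|M(w)-1|<1/3$. On this disc, $\psi(w)=\log M(w)-w^2/2$ has bounded derivatives of each fixed order, and $\psi(w)=\kappa_3w^3/6+O(|w|^4)$. Choose a smooth cutoff $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put
\[
\widetilde\psi(w)=\psi(w)\chi(|w|/\delta),\qquad\Psi(z)=\sum_i\widetilde\psi(z_i),\qquad S(z)=\{i:|z_i|>\delta/2\}.
\]
By Hoeffding's lemma, $|M(w)e^{-w^2/2}|\le e^{K^2|w|^2/2}$ for all $w$. Hence
\begin{equation}\label{point}
|B(z)|\le\exp\big(\operatorname{Re}\Psi(z)+K^2|z_{S(z)}|^2\big),
\end{equation}
where $z_S=(z_i)_{i\in S}$. If $|z|\le r_n$, then $|S(z)|\le n^{3/4}$. Since $W$ is spread,
\begin{equation}\label{growth}
|B(z)|\le\exp\big((C\delta+K^2\eta)|z|^2\big)\le e^{|z|^2/100},\qquad|z|\le r_n .
\end{equation}

{\em The moment bounds.} Let $z=\sqrt\rho\,\zeta$. For a fixed set $S$ with $|S|\le n^{3/4}$, the covariance matrix of $z_S$ has norm at most $\eta$. Thus $\BE e^{|z_S|^2/(2\eta)}\le2^{|S|}$. As $8K^2\le1/(4\eta)$, summation over the possible values of $S(z)$ gives
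\[
\BE\big[e^{8K^2|z_{S(z)}|^2};\ |\zeta|\le r_n\big]\le\big(1+2e^{-\delta^2/(16\eta)}\big)^n=1+\text{negligible}.
\]

In polar coordinates, $v=\operatorname{Re}\widetilde\psi$ contains only angular frequencies of modulus at least $3$. So $\BE v(z_i)=0$, and the components of $\nabla v(z_i)$ are orthogonal to all affine functions of $z_i\in\RR^2$. Also $|\nabla v(w)|\le C|w|^2$. The correlation of $z_i$ and $z_j$ is $\Pi_{ij}/\sqrt{\Pi_{ii}\Pi_{jj}}$, so Mehler's formula yields $|\BE\nabla v(z_i)^\top\nabla v(z_j)|\le C\rho^2\Pi_{ij}^2$. Hence $f(\zeta)=8\operatorname{Re}\Psi(\sqrt\rho\,\zeta)$ is centered, and
\[
\BE|\nabla f|^2=64\rho\sum_{i,j}\Pi_{ij}\,\BE\nabla v(z_i)^\top\nabla v(z_j)\le C\rho^3\tau .
\]
The Hessian of $f$ has norm at most $C\delta$, which tends to $0$. So (F3) gives $\BE e^f\le\exp(C\rho^3\tau)$. The first bound now follows from \eqref{point} and the Cauchy--Schwarz inequality. It implies the second, because
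\begin{equation}\label{ball}
\BE\big[|B(\sqrt\rho\,\zeta)|^2;\ |\zeta|\le r_n\big]=\sum_q\rho^q\|B_q\|^2\,\PP\big(\mathrm{Gamma}(m+q)\le r_n^2\big),
\end{equation}
and for $q\le q^*$ these probabilities differ negligibly from $1$.

{\em The approximation.} By \eqref{growth} and Cauchy's estimate, $|B_q(z)|\le(|z|/r)^qe^{r^2/100}$ for all $z$ and all $0<r\le r_n$. Taking $r=r_n$ gives $|B-B^*|\le2e^{-r_n^2/100}$ for $|z|\le r_n/e$. Taking $r=\min(|z|,r_n)$ gives $|B^*(z)|\le(q^*+1)e^{|z|^2/100}$ everywhere.

Let $\varphi$ be the characteristic function of an entry of $\xi$. The Fourier transforms of $F\gamma$ and $F^*\gamma$ at $t\in W$ are $e^{-|t|^2/2}B(\mathrm it)=\prod_i\varphi(t_i)$ and $e^{-|t|^2/2}B^*(\mathrm it)$. A standardized law with bounded density satisfies $|\varphi(s)|\le\exp(-c\min(s^2,1))$ (Statulevi\v cius, 1965). As $W$ is spread, $\sum_i\min(t_i^2,1)\ge\min(n^{3/4},|t|^2/2)$. Thus $\prod_i|\varphi(t_i)|^{1/2}\le e^{-cr_n^2}$ for $|t|\ge r_n/e$. Since $\sum_iw_iw_i^\top$ is the identity on $W$ and $\Pi_{ii}\le1/4$, the Brascamp--Lieb inequality in the form of Ball (1989) gives
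\[
\int_W\prod_i|\varphi(t_i)|^{1/2}\,\mathrm dt\le\int_W\prod_i|\varphi(t_i)|^{2\Pi_{ii}}\,\mathrm dt
\le\prod_i\Big(\Pi_{ii}^{-1/2}\int_\RR|\varphi|^2\Big)^{\Pi_{ii}}\le(Cn)^m .
\]
So the two Fourier transforms differ by at most $(Cn)^me^{-cr_n^2}$ in $L^1$, and the two Lebesgue densities differ by at most this amount everywhere. Because $m\log n=o(r_n^2)$, the ball $|y|\le n$ contributes negligibly to $\int|F-F^*|\,\mathrm d\gamma$. Outside this ball $F=0$, and the contribution is at most $\|F^*\|\gamma(|y|>n)^{1/2}$. This is negligible, since $\tau\le m$.
\end{proof}

\begin{proof}[Proof of \eqref{step} and of Theorem \ref{t:tv}]
By \eqref{diff}, we have to bound the expected $L^1$-norm of $R-1$. This norm never exceeds $2$. For $m>n^{0.7}$, \eqref{step} follows from Lemmas \ref{l:terms} and \ref{l:large}.

Let $m\le n^{0.7}$. By Lemmas \ref{l:geo} b), \ref{l:terms} and \ref{l:small}, it is enough to consider spread $W$ and to bound $\BE\min(1,D)$, where
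\[
D=\Big\|\cR\sum_{16\le q\le q^*}F_q\Big\| .
\]
If $\tau\le1$, then Lemma \ref{l:spec} b) and Lemma \ref{l:small} with $\rho=1$ give $D\le Ch^{-4}\sqrt\tau$, up to a negligible term. If $\tau>1$, the choice $\rho=\tau^{-1/3}$ gives $\|F_{2q}\|^2\le C\tau^{2q/3}$ for $2q\le q^*$. With $q'=8+\lceil\tau\rceil\le10\tau$, we obtain
\[
D\le C\sum_{8\le q<q'}\Big(\frac{80\tau^2}h\Big)^{q/2}+C\Big(\frac{80\tau}h\Big)^{q'/2}e^{C\tau}.
\]
This is at most $C(\tau^2/h)^4$ as soon as $\tau^2/h$ is below a suitable constant. So in all cases, up to a negligible term,
\[
\min(1,D)\le Ch^{-4}(\sqrt\tau+\tau^8).
\]
Put $a=m^{3/2}/n$, so that $\tau=\cO(a+a^2)$ by \eqref{cons}. From $m\le2kh$ we get $\sqrt a\le C\eps h^{3/4}$. From $k\le Cn^{2/3}$ and $h\le n^{0.7}$ we get $a\le Ch^{1/14}$. Hence
\[
h^{-4}\,\BE(\sqrt\tau+\tau^8)\le Ch^{-4}(\sqrt a+a^{16})\le C\eps h^{-4+3/4+8/7}\le C\eps h^{-2}.
\]
This proves \eqref{step}. Theorem \ref{t:tv} follows, since $\sum_{h=1}^de_h\le C(\kappa k/\sqrt n+\eps)$.
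\end{proof}

\section{Asymptotic null distribution and likelihood ratio}\label{s:lan}

In this section the assumptions of Theorem \ref{t:lan} are in force. Put
\[
P_1=T_3^2,\quad q_1=3,\quad\sigma_1^2=\frac{1080k^3}{n^4};\qquad\quad
P_2=T_4,\quad q_2=2,\quad\sigma_2^2=\frac{72k^2}{n^3}.
\]
For a subspace with projection $\Pi$ and diagonal $\mathbf d$, Wick's formula gives
\begin{equation}\label{wick}
A_{P_1}=6\sum_{i,j}\Pi_{ij}^3+9\,\mathbf d^\top\Pi\mathbf d,\qquad A_{P_2}=3|\mathbf d|^2 .
\end{equation}
If $V$ is uniform in $W$, then $G_V$ is spherically distributed in $W$, and so
\begin{equation}\label{cmean}
\BE[A_{P_i}(V)\mid W]=\frac{(k/2)_{q_i}}{(m/2)_{q_i}}A_{P_i}(W).
\end{equation}
The projection onto $V_n$ has the entries $Y_i^{*\top}Y_j^*/n$. Using \eqref{dual}, \eqref{wick}, and \eqref{cmean} with $W=\one^\perp$, we find that
\[
Z_i=\sigma_i^{-1}\Big(A_{P_i}(V_n)-\int A_{P_i}\,\mathrm dU_n\Big).
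\]
From now on we regard $Z$ as a function of the subspace.

\begin{lem}\label{l:Z}
Fix $c_0>0$, and let $V$ be uniform in $W_m$. Let $P_i^\circ$ be the harmonic part of $P_i$ on $W_m$. Uniformly in $m\ge c_0n$, the variable $A_{P_i^\circ}(V)/\sigma_i$ is bounded in $L^2$, and
\[
Z_i(V)-\int Z_i\,\mathrm d\nu_m-\frac{A_{P_i^\circ}(V)}{\sigma_i}\to0\quad\text{in }L^2 .
\]
\end{lem}

\begin{proof}
Boundedness follows from Lemma \ref{l:spec} c), since $\|P_1\|\le Cn$ and $\|P_2\|\le C\sqrt n$.

Decompose $P_i$ as in \eqref{fischer}. The term with index $\ell$ contributes $2^p(k/2+\ell)_pA_{H_\ell}$ to $A_{P_i}$. For $\ell=0$, this is the conditional mean \eqref{cmean}. For $0<\ell<q_i$, by \eqref{harm} and Lemma \ref{l:spec} c), its norm is at most
\begin{equation}\label{lower}
C(k/n)^p(\sqrt k/n)^\ell\,\|(\Delta^pP_i)^\circ\| .
\end{equation}
Put $e=\Pi\mathbf d$. We have $\Delta P_2=12\sum_j\Pi_{jj}z_j^2$. The form $\Delta^2P_1$ is a linear combination of $z^\top(\Pi\circ\Pi)z$, $\sum_je_jz_j^2$ and $(e^\top z)^2$. By \eqref{cons}, both have harmonic parts of norm $\cO(1)$. The flattenings of $T_3$ have norm at most $1$, so $\Delta P_1=2\nabla T_3^\top\nabla T_3+12T_3\,e^\top z$ has norm $\cO(\sqrt n)$. In all three cases, \eqref{lower} is $\cO(\sigma_i\sqrt{k/n})$.

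By \eqref{cmean}, it remains to show that $A_{P_i}(W_m)$ has variance $O(1/n)$. Remove one of the columns that define $W_m$, and mark the quantities of the resulting space $W'$ with a prime. The bounds \eqref{cons} hold for $W'$. We have $\Pi=\Pi'-uu^\top$, where $u$ is the normalized projection of the removed column onto $W'$. Let $v=(u_j^2)_{j\le n}$. Then
\begin{align*}
|\mathbf d|^2&=|\mathbf d'|^2-2\,\mathbf d'^\top v+|v|^2,\\
\textstyle\sum\Pi_{ij}^3&=\textstyle\sum\Pi_{ij}'^3-3u^\top(\Pi'\circ\Pi')u+3v^\top\Pi'v-(u^\top v)^2,\\
\mathbf d^\top\Pi\mathbf d&=|e'|^2-2e'^\top v+v^\top\Pi'v-(u^\top e'-u^\top v)^2 .
\end{align*}
By \eqref{quad}, $|v|^2$ and $(u^\top e')^2$ are $\cO(1/n)$. By \eqref{cons}, the second term on each right-hand side is a constant plus $u^\top Nu$, where $N$ depends only on $W'$ and $\|N\|_F=\cO(1)$. Using \eqref{quad} again, $A_{P_i}(W_m)$ differs from a function of $W'$ by $\cO(1/n)$. The Efron--Stein inequality gives the required variance bound.
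\end{proof}

\begin{lem}\label{l:clt}
Under $U_n$, $Z\vertk\mathrm N_2(0,\mathrm I_2)$.
\end{lem}

\begin{proof}
Take $W=\one^\perp$. By Lemma \ref{l:Z}, we may replace $Z_i$ with $A_{P_i^\circ}/\sigma_i$. We have $\|T_3\|^2\sim6n$ and $\|P_2\|^2\sim24n$. The partial contractions of $T_3$ with itself have norm $O(\sqrt n)$, so $\|P_1\|^2\sim2\|T_3\|^4\sim72n^2$. Furthermore, $\|\Delta P_2\|=O(\sqrt n)$, and $\|\Delta^pP_i\|=O(n)$ in all other cases with $p\ge1$. Hence $\|P_i-P_i^\circ\|=o(\|P_i\|)$ by \eqref{harm}. Writing $q=q_i$, Lemma \ref{l:spec} c) gives
\[
\|A_{P_i^\circ}\|^2\sim(2q-1)!!\,k^qn^{-2q}\|P_i\|^2\sim\sigma_i^2 .
\]

Realize $V$ as the range of a standard Gaussian linear map $\Gamma:\RR^k\to W$. Let $G,G'$ be independent standard normal vectors in $\RR^k$, independent of $\Gamma$, and put $I_i=\BE[P_i^\circ(\Gamma G)\mid\Gamma]$. Then
\[
\BE[I_i\mid V]=2^q\Big(\frac{n-1}2\Big)_qA_{P_i^\circ}(V),\qquad
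\BE I_i^2=\BE(G^\top G')^{2q}\,\|P_i^\circ\|^2\sim n^{2q}\sigma_i^2 .
\]
Thus $I_i$ and its conditional expectation have asymptotically equal norms. It follows that $(n^{-q}I_i-A_{P_i^\circ})/\sigma_i\to0$ in $L^2$.

As a harmonic homogeneous polynomial in $\Gamma$, $I_i$ lies in the Wiener chaos of order $2q$. Its kernel is the tensor product of $P_i^\circ$ and $\BE G^{\otimes2q}$, and the norm of a flattening is the product of the two corresponding norms. A split into groups of odd size separates a pair in every pairing of the indices. The flattening of $\BE G^{\otimes2q}$ then has norm $O(k^{(q-1)/2})$, while the Frobenius norm has order $k^{q/2}$. A split into groups of even size divides $T_4$, or at least one factor of $T_3^2$. The flattening of $P_i$, and hence that of $P_i^\circ$, then has norm $o(\|P_i\|)$. So (F4) applies. The variables $I_1$ and $I_2$ are uncorrelated, since their orders differ.
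\end{proof}

If $k$ is of order $n^{2/3}$, the bound \eqref{step} does not tend to $0$ for bounded $h$. We treat these steps together, using that $V_n$ is unchanged when the columns are mixed.

\begin{lem}\label{l:block}
$\lim_{J\to\infty}\limsup_{n\to\infty}\|Q_n-\nu_{k+J}\|_\TV=0$.
\end{lem}

\begin{proof}
Fix a large $J$ and condition on $W=W_{k+J}$. By Lemma \ref{l:geo} and \eqref{cons}, $W$ is spread and $\tau\le J^{1/3}$ outside an event of probability at most $CJ^{-1/3}+o(1)$, with $C$ independent of $J$. Consider any sequence of such spaces $W$.

Number the remaining columns $1,\dots,J$, and let $y_a,F_a,B_a$ be the associated objects. The space $V_n$ is the orthogonal complement of $y_1,\dots,y_J$ in $W$. It does not change if the matrix $(y_1,\dots,y_J)$ is multiplied from the right by $O\in SO(J)$, and it is uniform if the $y_a$ are Gaussian. So its conditional distance from uniformity is at most the $L^1(\gamma^{\otimes J})$-distance between $1$ and the average over $O$ of the rotated densities $\prod_aF_a$. By Lemma \ref{l:small}, we may replace $F_a$ with $F_a^*$. The squared $L^2$-distance is then $\int\Omega(O)\,\mathrm dO-1$, where
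\[
\Omega(O)=\BE\prod_{a=1}^JB_a^*(\zeta_a)\overline{B_a^*(\zeta_a')},\qquad\zeta_b'=\sum_aO_{ab}\zeta_a ,
\]
and $\zeta_1,\dots,\zeta_J$ are independent copies of $\zeta$.

By Lemma \ref{l:small} and the analogue of \eqref{ball} for $B_a^*$ and the radius $r_n/e$, $B_a^*(\zeta)$ differs by $o(1)$ in $L^2$ from $B_a(\zeta)\mathbf 1\{|\zeta|\le r_n/e\}$. The latter variable has a bounded fourth moment. After this substitution, the integrand in $\Omega(O)$ is bounded in $L^2$.

With probability tending to $1$, $S(\zeta)$ is empty and $B_a(\zeta)=e^{\Psi(\zeta)}$. The function $(\psi(w)-\kappa_3w^3/6)\chi(|w|/\delta)$ is $O(|w|^4)$ and has only angular frequencies of at least $4$. By Mehler's formula, its sum over the coordinates of $\zeta$ has second moment at most $C\sum\Pi_{ij}^4\le C\eta\tau\to0$. Hence $B_a(\zeta)=\exp(\kappa_{3,a}T_3(\zeta)/6+o_\PP(1))$.

The flattenings of $T_3$ have squared norm at most $\|\Pi\circ\Pi\|_{\rm op}\le\max_i\Pi_{ii}\le\eta$. By (F4), the variables $T_3(\zeta_a)$ and $T_3(\zeta_b')$ are, along subsequences, asymptotically jointly complex normal. Their joint law is circularly symmetric, and $\BE T_3(\zeta_a)\overline{T_3(\zeta_b')}=6O_{ab}^3\sum\Pi_{ij}^3$. Therefore, boundedly in $O$,
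\[
\Omega(O)-e^{f(O)}\to0,\qquad f(O)=\frac16\sum_{i,j}\Pi_{ij}^3\sum_{a,b}\kappa_{3,a}\kappa_{3,b}O_{ab}^3 .
\]
The function $f$ has mean $0$, and $|\nabla f|\le CJ^{1/3}(\sum O_{ab}^4)^{1/2}$. The square root is $2$-Lipschitz and has second moment at most $3$. So (F3) gives $\int e^f\mathrm dO\le\exp(CJ^{-1/3})$ for large $J$, with $C$ independent of $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lan}]
The first assertion is Lemma \ref{l:clt}. Fix $c_0\in(0,1)$ and put $m_0=\lceil c_0n\rceil$. For $m>m_0$, with $a=n-m$, let
\[
\theta^{(m)}=\Big(-\frac{\kappa_{3,a}^2\sigma_1}{72},\ \frac{\kappa_{4,a}\sigma_2}{24}\Big)^{\!\top}=O(1/n),\qquad\theta'=\sum_{m>m_0}\theta^{(m)} .
\]
Summing these vectors over all $a\le d$ would give $\theta$. Together with Lemma \ref{l:block} and \eqref{step}, summed over $J<h\le m_0-k$, this shows that
\begin{equation}\label{c0}
\limsup_{n\to\infty}\big(|\theta-\theta'|+\|Q_n-\nu_{m_0}\|_\TV\big)\le Cc_0 ,
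\end{equation}
with $C$ independent of $c_0$.

Let $\bar z_m=\int Z\,\mathrm d\nu_m$. Combining \eqref{diff} with Lemmas \ref{l:large}, \ref{l:terms}, \ref{l:spec} c) and \ref{l:Z}, we obtain
\begin{equation}\label{ode}
\max_{m>m_0}\big\|\nu_{m-1}-\big(1+\theta^{(m)\top}(Z-\bar z_m)\big)\nu_m\big\|_\TV=o(1/n).
\end{equation}
For $m,m'\ge m_0$, the variance of $Z$ under $\nu_m$ is bounded by Lemma \ref{l:Z}, and $\|\nu_m-\nu_{m'}\|_\TV\le C|m-m'|/n$ by \eqref{step}. Whenever this distance is at most $1$, Chebyshev's inequality bounds $|\bar z_m-\bar z_{m'}|$. Since $\bar z_{n-1}=0$, all $\bar z_m$ with $m\ge m_0$ are bounded. In particular, $Z$ is tight under $\nu_{m_0}$.

Fix $D>0$. On $\{|Z|\le D\}$, the factors in \eqref{ode} are $1+O(1/n)$. Iterating, we find that on this set
\[
\nu_{m_0}=c_n\exp(\theta'^\top Z)\,U_n+o(1)
\]
in total variation. Here $c_n=\exp(-\sum_{m>m_0}\theta^{(m)\top}\bar z_m)$ does not depend on $D$. Take total masses, let $n\to\infty$ and then $D\to\infty$. Lemma \ref{l:clt} and tightness give $c_ne^{|\theta'|^2/2}\to1$. Hence
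\[
\frac{\mathrm d\nu_{m_0}}{\mathrm dU_n}-\exp\Big(\theta'^\top Z-\frac{|\theta'|^2}2\Big)\to0
\]
in $U_n$-probability. By \eqref{c0}, the theorem follows on letting $c_0\to0$.
\end{proof}

\section{Consistency without invariance}\label{s:cons}

The failure in Theorem \ref{t:tv} is not due to a lack of information in the data, nor to the unknown covariance matrix. We show this with a test that discards most of the variables.

Let $p=\lfloor n^{2/3}\rfloor$ and $N=\lfloor n/6\rfloor$, and assume $p\le\min(d,N)$. For $i\le3N$, let $D_i$ consist of the first $p$ coordinates of $(X_{2i}-X_{2i-1})/\sqrt2$. Put $\widehat\Sigma=N^{-1}\sum_{i=2N+1}^{3N}D_iD_i^\top$ and $[i,j]=D_i^\top\widehat\Sigma^{-1}D_j$. With
\[
L_i=\tfrac14\big([i,i]-[N+i,N+i]\big)^2-[i,N+i]^2,\qquad i=1,\dots,N,
\]
reject $H_0$ if $(\sum_iL_i)^2>2\log(2/\alpha)\sum_iL_i^2$.

\begin{thm}\label{t:noninv}
This test has level at most $\alpha$ under every non-degenerate normal law. Suppose that $d+2\le n\le2d$, and that for a fixed $\kappa_0>0$ either all $\kappa_{4,a}\ge\kappa_0$ or all $\kappa_{4,a}\le-\kappa_0$. Then the power against \eqref{model} tends to $1$ as $d\to\infty$, uniformly in $\mu$ and $A$.
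\end{thm}

\begin{proof}
Replacing $(D_i,D_{N+i})$ with $(D_i+D_{N+i},D_i-D_{N+i})/\sqrt2$ changes the sign of $L_i$. So under $H_0$, given $\widehat\Sigma$, the $L_i$ are independent and symmetric. Hoeffding's inequality bounds the level.

Under \eqref{model}, $D_i=A'\xi_i'$, where $A'$ consists of the first $p$ rows of $A$. The vector $\xi_i'$ has independent standardized components with fourth cumulants $\kappa_{4,a}/2$. The $L_i$ are invariant under nonsingular linear maps of $\RR^p$, so we may assume that $A'$ has orthonormal rows. By (F1), $|D_i|^2\le2p$ for all $i$, outside an event of negligible probability. As $p\log p=o(N)$, the matrix Chernoff bound (Tropp, 2012) gives $\|\widehat\Sigma-\mathrm I_p\|_{\rm op}\to0$ in probability.

Thus $\Theta=A'^\top\widehat\Sigma^{-1}A'$ satisfies $\tr\Theta\sim p$ and $\|\Theta\|_F^2\sim p$ in probability. The variance formula for quadratic forms and (F1) give
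\[
|\BE[L_i\mid\Theta]|=\frac14\Big|\sum_a\kappa_{4,a}\Theta_{aa}^2\Big|\ge\frac{\kappa_0(\tr\Theta)^2}{4d},\qquad
\BE[L_i^2\mid\Theta]\le C\|\Theta\|_F^4 .
\]
So the conditional mean of $\sum_iL_i$ has order at least $Np^2/d$. Its fluctuations, as well as $(\sum_iL_i^2)^{1/2}$, are $O_\PP(\sqrt N\,p)$. The claim follows, since $\sqrt N\,p/d\to\infty$.
\end{proof}

\section{Conclusions}\label{s:concl}

Against independent components with nonzero excess kurtosis, an affine invariant test needs about $\sqrt d$ observations beyond the $d+1$ that are required to define it. Against skewed components with zero excess kurtosis it needs about $d^{2/3}$. At these thresholds the likelihood ratio depends asymptotically on only two statistics, Mardia's kurtosis and the combination $2b_1^*+3\widetilde b_1^*$ of the dual sample. This holds however far the components are from normality. Below the first threshold, insisting on invariance can reduce the attainable power from $1$ to the level of the test.

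Our results do not cover discrete components, components with few moments, or alternatives such as the multivariate $t$-distribution, which are not of the form \eqref{model}. If both the third and the fourth cumulants vanish, Theorems \ref{t:tv} and \ref{t:lan} show that invariant tests are powerless for $n-d=O(d^{2/3})$. We expect this to persist for $n-d=o(d)$, but have not proved it.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aida, S., Masuda, T., Shigekawa, I. (1994). Logarithmic Sobolev inequalities and exponential integrability. {\em J. Funct. Anal.} 126.

Ball, K. (1989). Volumes of sections of cubes and related problems. {\em Lecture Notes in Math.} 1376.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. {\em Comm. Pure Appl. Math.} 14.

Bobkov, S.G., G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. {\em J. Funct. Anal.} 163.

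Chen, H., Xia, Y. (2023). A normality test for high-dimensional data based on the nearest neighbor approach. {\em J. Amer. Statist. Assoc.} 118.

Ebner, B., Edelmann, D., Henze, N., Ouimet, F., Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

Ebner, B., Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. {\em TEST} 29.

Frick, F., Newman, A., Pegden, W. (2024). Youden's demon is Sylvester's problem. arXiv:2407.02589.

Henze, N. (1997). Extreme smoothing and testing for multivariate normality. {\em Statist. Probab. Lett.} 35.

Henze, N. (2002). Invariant tests for multivariate normality: a critical review. {\em Statist. Papers} 43.

Henze, N., Jim\'enez-Gamero, M.D. (2019). A new class of tests for multinormality with i.i.d.\ and GARCH data based on the empirical moment generating function. {\em TEST} 28; arXiv:1711.07199.

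Klartag, B., Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. {\em Proc. 43rd ACM STOC}.

Mardia, K.V. (1970). Measures of multivariate skewness and kurtosis with applications. {\em Biometrika} 57.

Meckes, E. (2019). {\em The Random Matrix Theory of the Classical Compact Groups.} Cambridge Univ. Press.

M\'ori, T.F., Rohatgi, V.K., Sz\'ekely, G.J. (1993). On multivariate skewness and kurtosis. {\em Theory Probab. Appl.} 38.

Nguyen, H.H., Vu, V.H. (2018). Normal vector of a random hyperplane. {\em Int. Math. Res. Not.}

Nualart, D., Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. {\em Ann. Probab.} 33.

Obenchain, R.L. (1971). Multivariate procedures invariant under linear transformations. {\em Ann. Math. Statist.} 42.

Peccati, G., Tudor, C.A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. {\em S\'eminaire de Probabilit\'es} XXXVIII.

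Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. {\em Int. Math. Res. Not.}

Shimizu, K., Iwashita, T. (2026). Multivariate normality test based on the uniform distribution on the Stiefel manifold. arXiv:2603.12672.

Statulevi\v cius, V.A. (1965). Limit theorems for densities and asymptotic expansions for distributions of sums of independent random variables. {\em Theory Probab. Appl.} 10.

Szkutnik, Z. (1988). Most powerful invariant tests for binormality. {\em Ann. Statist.} 16.

Takemura, A., Matsui, M., Kuriki, S. (2006). Skewness and kurtosis as locally best invariant tests of normality. arXiv:math/0608499.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.} 12.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\em Theory Probab. Appl.} 5.
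\par}

\end{document}
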